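# Relaxed Supervision Determines the Full Likelihood for Local, Weakly Coupled Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

When supervision consists of $k$ constraints on a latent variable, imposing a few is easy, but imposing all of them by rejection sampling can take exponential time. We show that the easy relaxations determine the full likelihood under two conditions. First, the constraint outputs take boundedly many values and have a known dependency graph of constant degree $\Delta$. Second, all but $O(\log k)$ of them are weakly coupled to the latent variable; for example, each differs from its most likely value with probability at most $c/\Delta^4$. The output may still have entropy linear in $k$. Given the marginals on connected sets of $O(\log(k/\varepsilon))$ constraints, polynomial-size linear programs define a normalized model within total variation $\varepsilon$ of the true one, with no access to the latent variable. Under these conditions, a relaxed loss controls the unrelaxed error, and the likelihood can be computed from forward simulation alone. The output distribution can also be learned, improperly, in polynomial time with no identifiability assumption. The exponent $4$ cannot be lowered below $2$.

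## 1 Introduction

We study learning when the label constrains a latent variable without revealing it. For example, a model may translate each phrase of a specification $x$ into a program fragment, while we observe only the outcomes $y=(y_1,\dots,y_k)$ of $k$ tests, each involving a few fragments. Sampling a program $z$ and running the tests is easy. However, if every test has even a small chance of an unexpected outcome, the probability of reproducing all of $y$ is exponentially small in $k$.

Steinhardt and Liang [1] proposed relaxing such supervision until rejection sampling becomes affordable, and asked when a relaxation is faithful. Their loss bound is informative when the optimal log-loss of the entire output is below $1$. Their consistency result uses the unrelaxed supervision, whose rejection cost at the true parameters is at least exponential in the output entropy, unless part of the constraint can be imposed directly. Neither result covers long outputs with a constant rate of uncertainty.

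In this paper, we show that for local supervision it is enough to bound the uncertainty *per constraint*. Suppose that the $y_j$ have bounded ranges and a known dependency graph of constant degree $\Delta$. Suppose also that each is predictable up to error $c/\Delta^4$, or is observed through enough noise. Then the distribution of $y$ can be reconstructed in polynomial time from its marginals on connected sets of logarithmic size. Each such marginal is a relaxation that rejection sampling can handle. The fragments may range over infinite sets and the tests may be black boxes. Indeed, no latent variable needs to exist at all.

The main obstacle is that independence of distant tests is lost once we condition on the other tests. We therefore work with unconditional probabilities, which satisfy linear equations whose coefficients are small marginals. We show that any two well-behaved solutions of these equations give nearly the same conditional probabilities. A linear program can then find such a solution.

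Section 2 defines weak coupling. Section 3 states the reconstruction theorem, derives its consequences for learning, and shows that reconstruction fails at coupling of order $\Delta^{-2}$. Section 4 gives the algorithm, and Section 5 discusses earlier work. Proofs are in the appendices.

## 2 Framework

Following [1], an input $x$ generates a latent $z\sim p_\theta(z\mid x)$, and we observe projections $y_j=\pi_j(f(z))\in\mathcal Y_j$ for $j\in[k]$. We identify $y$ with $(y_1,\dots,y_k)$ and assume $|\mathcal Y_j|\le K$.

For a distribution $P$ on outputs, $P_S$ is its marginal on $S\subseteq[k]$, with $P_\emptyset=1$. For a function of $y_S$, the norm $\|\cdot\|$ is the sum of its absolute values over $y_S$. Thus $\mathrm{TV}(P,Q)=\frac12\|P-Q\|$.

A graph $G$ on $[k]$ is a *dependency graph* for a random vector if the subvectors on $A$ and $B$ are independent whenever $A$ and $B$ are disjoint and no edge joins them. Throughout, $G$ is known and has maximum degree at most $\Delta$, where $\Delta\ge2$. We treat $\Delta$ and $K$ as constants, and set

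$$\delta_\Delta=\frac1{600\,\Delta^4}.$$

**Definition 2.1.** A distribution $P$ is *$b$-weak over $G$* if there are random distributions $\kappa_j$ on $\mathcal Y_j$ such that:

1. $P(y)=\mathbb E\prod_j\kappa_j(y_j)$;
2. $G$ is a dependency graph for $(\kappa_1,\dots,\kappa_k)$;
3. the *coupling* $\delta_j=\mathbb E\|\kappa_j-P_j\|$ is at most $\delta_\Delta$ for all but at most $b$ indices $j$.

The $\kappa_j$ are used only in the analysis. Three examples illustrate the definition.

**Example 2.2** (Local supervision). Suppose that, given $x$, the latent variable consists of independent parts $z_1,\dots,z_L$, and each projection reads some of them. Join two projections when they read a common part, and let $\kappa_j$ be the point mass at $\pi_j(f(z))$. Write
$$\mathrm{err}_j=1-\max_a\mathbb P[\pi_j(f(z))=a].$$
Then $\delta_j\le4\,\mathrm{err}_j$. The parts and the projections are otherwise arbitrary.

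**Example 2.3** (Relaxed local supervision). The relaxation of [1], with no exactly imposed part, takes $\kappa_j(a)$ proportional to $1$ if $a=\pi_j(f(z))$ and to $e^{-\beta_j}$ otherwise. Then $P$ is the relaxed model $p_{\theta,\beta}(\cdot\mid x)$ on $\prod_j\mathcal Y_j$.

**Example 2.4** (No latent variable). Measure the $k$ outputs of a depth-$d$ quantum circuit of two-qubit gates applied to $|0^k\rangle$. Joining outputs whose backward light cones meet gives a dependency graph of degree at most $4^d$. We take $\kappa_j$ to be the point mass at $y_j$.

**The tractable region.** The next proposition relates weak coupling to the tractability constraints of [1].

**Proposition 2.5.**

(i) *In Example 2.3, $\delta_j\le4(1-e^{-\beta_j})\,\mathrm{err}_j$. Example 2.2 is the case $\beta=\infty$.*

(ii) *If $G$ is a dependency graph for $y\sim P$ and some output has probability at least $1/\tau$, then $P$ is $b$-weak with $b=O(\log\tau)$.*

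By (i), a constraint may be made harsher as the model becomes more certain about it, regardless of the number of other constraints. Unrelaxed rejection sampling has expected cost $\mathbb E_P[1/P(y)]=|\operatorname{supp}P|$. So by (ii), the case $b=O(\log k)$ includes every bounded-degree local problem for which that cost is polynomial.

## 3 Analysis

We first state the reconstruction theorem, and then use it to answer three questions:

1. **Faithfulness:** Does a small relaxed loss imply a good unrelaxed model?
2. **Statistical efficiency:** Does tractability cost additional data?
3. **Global learning:** Can we learn in polynomial time without a good initialization?

**Notation.** For $\varepsilon\in(0,\frac12)$, put $\Gamma=2^bk/\varepsilon$. Implicit constants, including exponents of polynomials, may depend on $\Delta$ and $K$.

**Theorem 3.1** (Reconstruction). *There are a constant $c_0=c_0(\Delta,K)$ and a deterministic algorithm with the following property. Let $P$ be $b$-weak over $G$. Let $\mathcal U$ be the family of connected sets of size at most $\ell=c_0\log\Gamma$, and let $\zeta=\Gamma^{-c_0}$. The algorithm receives $G,b,\varepsilon$ and distributions $\hat P_U$ satisfying*
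$$\|\hat P_U-P_U\|\le\zeta\qquad\text{for all }U\in\mathcal U.$$
*It defines a distribution $Q(y)=\prod_jQ(y_j\mid y_{<j})$, whose conditionals are computable in time $\mathrm{poly}(\Gamma)$, such that*
$$\mathrm{TV}(P,Q)\le\sum_{j=1}^k\mathbb E_{y\sim P}\,\mathrm{TV}\big(P(\cdot\mid y_{<j}),\,Q(\cdot\mid y_{<j})\big)\le\varepsilon.\tag{1}$$
*Moreover, $\mathrm{poly}(\Gamma)$ independent samples from $P$ provide the required marginals with probability at least $1-\varepsilon$.*

In particular, $Q$ can be both evaluated and sampled. No lower bound on any probability is assumed, so hard constraints among the $y_j$ are allowed.

**Faithfulness.** For $U\in\mathcal U$, take $\beta_j=\infty$ on $U$ and $\beta_j=0$ elsewhere. Up to a constant, averaging the resulting relaxed losses gives
$$L_{\mathcal U}(p)=\frac1{|\mathcal U|}\sum_{U\in\mathcal U}\mathbb E_{x,y\sim p^*}\big[-\log p(y_U\mid x)\big],$$
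where $p^*$ is the true distribution. At $p=p^*$, each term has expected rejection cost at most $K^\ell=\mathrm{poly}(\Gamma)$.

**Corollary 3.2.** *Suppose that for every $x$, the graph $G$ is a dependency graph for both $p^*(\cdot\mid x)$ and $p(\cdot\mid x)$, and all but $b$ projections have $\mathrm{err}_j\le\delta_\Delta/8$ under $p^*(\cdot\mid x)$. If*
$$L_{\mathcal U}(p)-L_{\mathcal U}(p^*)\le\frac{\varepsilon\zeta^2}{2|\mathcal U|}=\frac1{\mathrm{poly}(\Gamma)},$$
*then $\mathbb E_x\mathrm{TV}\big(p^*(\cdot\mid x),p(\cdot\mid x)\big)\le3\varepsilon$.*

This bound remains informative when the optimal log-loss is of order $k$.

**Statistical efficiency.** Fitting $L_{\mathcal U}$ may cost a polynomial factor in data. We can pay this cost in simulations instead. For each $\theta$ and $x$, apply Theorem 3.1 to forward samples from the model, and call the result $Q_\theta(\cdot\mid x)$.

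**Corollary 3.3.**

(i) *Let $\Theta$ be countable, with $p_\theta(\cdot\mid x)$ $b$-weak over $G$ for all $\theta\in\Theta$ and all $x$. Draw $\theta$ from any prior, and draw $n$ examples from $p_\theta$. Using $\mathrm{poly}(\Gamma,n)$ simulations and time per value of $\theta$, the posterior computed from $Q_\theta$ is within expected total variation $\varepsilon$ of the exact posterior.*

(ii) *In Example 2.2, suppose $\delta_j\le\delta_{\Delta+1}$ for all but $b$ projections. For any feature $\phi(z_i)\in[0,1]$ of one part, $\mathrm{poly}(\Gamma)$ simulations and time suffice to estimate $\mathbb E[\phi(z_i)\mid x,y]$ with mean absolute error at most $\varepsilon$, for $y$ drawn from the model.*

By (i), decisions with losses in $[0,1]$ can be made from the same $n$ examples with risk within $2\varepsilon$ of the Bayes risk. Part (ii) supplies the conditional expectations used by EM and by gradient methods.

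**Global learning.** The preceding results leave a search over $\theta$, and some difficulty here is unavoidable. Let the projections be the clauses of a satisfiable bounded-occurrence 3SAT formula, and let $z$ be a fixed satisfying assignment. All couplings are zero, but fitting a product model that reproduces $y$ requires solving the formula. We avoid this search by predicting $y$ directly.

**Corollary 3.4.** *Suppose that $p^*(\cdot\mid x)$ is $b$-weak over $G$ for every $x$. Suppose also that there are known contexts $c_j(x)\in[V]$, with $V$ constant, such that each $p^*(y_U\mid x)$ depends on $x$ only through $(c_j(x))_{j\in U}$. Then, for every input distribution, $\mathrm{poly}(\Gamma)$ examples and time suffice to learn a model $Q$ with*
$$\mathbb E\,\mathrm{TV}\big(p^*(\cdot\mid x),Q(\cdot\mid x)\big)\le\varepsilon.$$
*The expectation is over the training set and a fresh input, and the exponent also depends on $V$.*

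For instance, if $z_i$ depends only on the word $x_i$, then $c_j(x)$ lists the words whose parts test $j$ reads. The learner needs to know neither the tests nor the latent spaces, and the parameters need not be identifiable.

The theorem also applies when marginals are calculated rather than sampled.

**Corollary 3.5.** *Fix the depth $d$ in Example 2.4, and put $\Delta=4^d$. Suppose that all but $O(\log k)$ outputs differ from their most likely values with probability at most $\delta_\Delta/4$. Then the output distribution can be sampled classically within total variation $\varepsilon$ in time $\mathrm{poly}(k/\varepsilon)$. This holds in particular if some output string has probability $k^{-O(1)}$.*

**Necessity of weak coupling.** Locality alone does not make relaxations faithful.

**Proposition 3.6.** *For every $\Delta\ge40$ and infinitely many $k$, there are a local supervision function of degree at most $\Delta$, with $K=3$, and two product models for $z$, such that:*

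- *every coupling is $O(\Delta^{-2})$, with an absolute constant;*
- *the output marginals agree exactly on all sets of fewer than $n$ projections, where $n=\Omega(k/\log k)$;*
- *the output distributions are at total variation at least $1-1/n$.*

**Summary.** At coupling below $\delta_\Delta$, logarithmic-size relaxations determine the output distribution, both statistically and computationally. At coupling of order $\Delta^{-2}$, even relaxations of nearly linear size can miss it entirely.

## 4 A Linear Program for the Likelihood

We now describe the algorithm behind Theorem 3.1. Write $\delta=\delta_\Delta$, and set
$$N=7\Delta^2,\qquad \rho=\frac1{2N},\qquad H=\delta^{-b},\qquad m=\Big\lceil\log_2\frac{8kKH}\varepsilon\Big\rceil,$$
$$J=4^{m\Delta^2},\qquad \xi=\frac{\varepsilon}{4kKHJ},\qquad M=\Big\lceil\log_2\frac{2H}{\xi^2}\Big\rceil.$$
Both $m$ and $M$ are $O(\log\Gamma)$. We can therefore choose $c_0$ so that
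$$\ell\ge(\Delta+1)M,\qquad \zeta\le\min\Big\{\frac\delta4,\ \Big(\frac\delta2\Big)^M,\ \frac{\xi^2}{4(2N)^M}\Big\}.\tag{2}$$
Let $\nu_v=\hat P_{\{v\}}$ be the estimated marginal at site $v$.

**Linear equations for marginals.** Given $i\in S\subseteq[k]$, an *exploration of $(S,i)$* builds three sets $T,B,C$, all initially empty. The first candidate is $i$. Each later candidate is the least site of $S\setminus(B\cup C)$ with a neighbor in $C$. For each candidate $v$, we make one of two decisions:

- *Erase* $v$: add it to $B$.
- *Mark* $v$: add it to $T$, and add $v$ and all its neighbors in $S\setminus B$ to $C$.

The exploration ends when there is no candidate. For an outcome $\gamma=(T,B,C)$, put $R_\gamma=B\cup C$, and define the following function of $y_{R_\gamma}$:
$$w_\gamma=\prod_{v\in B}\nu_v\cdot\sum_{A\subseteq T}(-1)^{|A|}\,P_{C\setminus A}\prod_{v\in A}\nu_v.\tag{3}$$
The set $C$ is empty or connected, and $|C|\le(\Delta+1)|T|$. If $|T|\le M$, define $\hat w_\gamma$ by using the marginals of $\hat P_C$ in (3). Otherwise set $\hat w_\gamma=0$.

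**Lemma 4.1.** *For every $(S,i)$, summing over all outcomes gives*
$$P_S=\sum_\gamma w_\gamma P_{S\setminus R_\gamma}.\tag{4}$$
*Moreover, if $b(T)$ counts the sites of $T$ with coupling above $\delta$, then*
$$\|\hat w_\gamma\|\le\rho^{2|T|}\delta^{-b(T)},\qquad \sum_\gamma\|w_\gamma-\hat w_\gamma\|\le\xi^2.\tag{5}$$

**Comparing two marginals.** Our target is $P(y_j\mid y_{<j})=P_{[j]}/P_{[j-1]}$. Expanding either marginal completely by (4) would take exponential time. We expand them only where their index sets differ.

We organize this expansion as a tree. A node $h$ carries two sets $S_1,S_2$, two weights $W_1,W_2$, and two mark counts $t_1,t_2$. The root has $(S_1,S_2)=([j],[j-1])$, weights $1$, and counts $0$. There are three kinds of nodes:

- If $S_1=S_2$, the node is a *merged leaf*.
- Otherwise, if $t_1+t_2\ge m$, it is a *cut leaf*.
- Otherwise it is *internal*. Let $i$ be the least element of $S_1\triangle S_2$, and let $s$ be the side containing $i$. There is one child for each outcome $\gamma$ of $(S_s,i)$ with $|T|\le M$. That child replaces $(S_s,W_s,t_s)$ by $(S_s\setminus R_\gamma,\ W_s\hat w_\gamma,\ t_s+|T|)$.

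Only the weights depend on $y$.

**Lemma 4.2.** *The tree has at most $4^{(m+M)\Delta^2}$ nodes. At most $J$ are internal, and at most $N^t$ are cut leaves with $t_1+t_2=t$.*

**The objective.** Introduce a real variable $u_S$ for each set $S$ in the tree. At an internal node $h$ that expands side $s$, define the residual
$$r_h(u)=u_{S_s}-\sum_{\gamma:\,|T|\le M}\hat w_\gamma\,u_{S_s\setminus R_\gamma}.$$
Writing $\bar s$ for the other side, define the seminorm
$$\Phi_y(u)=\sum_{h\text{ internal}}\Big(\xi^{-1}|W_sr_h(u)|+\xi\,|W_{\bar s}u_{S_{\bar s}}|\Big)+\sum_{h\text{ cut}}\Big(\rho^{t_2-t_1}|W_1u_{S_1}|+\rho^{t_1-t_2}|W_2u_{S_2}|\Big).\tag{6}$$

The next two lemmas are the core of the proof. All vectors with small seminorm nearly agree on the ratio we want, and the true marginals have small seminorm on average.

**Lemma 4.3.** *For every $y$ and all real vectors $u,u'$,*
$$\big|u_{[j]}u'_{[j-1]}-u_{[j-1]}u'_{[j]}\big|\le\Phi_y(u)\,\Phi_y(u').$$

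**Lemma 4.4.** *The vector $\mathbf p(y)=(P_S(y_S))_S$ satisfies*
$$\sum_{y_1,\dots,y_j}\Phi_y(\mathbf p(y))\le\varepsilon/k.$$

Minimizing (6) is a linear program of size $\mathrm{poly}(\Gamma)$. This gives Algorithm 1.

---

**Algorithm 1** Computing $Q(\cdot\mid y_{<j})$ from small marginals.

1. Build the tree rooted at $([j],[j-1])$.
2. For each $a\in\mathcal Y_j$:
   - Set $y_j=a$.
   - Minimize $\Phi_y(u)$ subject to $u_{[j-1]}=1$, using a fixed deterministic solver.
   - Let $q_a$ be $u_{[j]}$ clipped to $[0,1]$.
3. Output $q/\sum_aq_a$, or the uniform distribution if $q=0$.

---

## 5 Related Work and Discussion

The projections, the relaxation and the faithfulness question come from Steinhardt and Liang [1]. Raghunathan et al. [2] avoid inference when the supervision determines the sufficient statistics linearly, a structure we do not need. The loss $L_{\mathcal U}$ is a composite likelihood [3]. Drton and Richardson [4] showed that binary distributions with a given dependency graph are parameterized by their marginals on *all* connected sets. Theorem 3.1 shows that, under weak coupling, logarithmic sizes suffice and the reconstruction is stable and efficient.

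Polynomial-time learning of Markov random fields [5, 6] uses conditional independence, which the distributions here generally lack. Moment methods for latent networks such as noisy-or models [7] use a particular parametric form and identifiability conditions. Both lines recover parameters, whereas we recover only the output distribution.

Our methods are closest to work on the Lovász local lemma. Expansions over dependency graphs are classical [8], and charging only nonadjacent sites goes back to Alon [9]. Moitra [10] introduced linear programs indexed by a coupling tree to compute marginals. Recent counting algorithms use cluster expansions [11] and 2-tree expansions [12], and (4) is an expansion of this kind. The counting problem concerns the single outcome in which no bad event occurs. A typical observation here can contain linearly many bad events, and conditioning on them falls outside the local lemma. Lemmas 4.3 and 4.4 replace its pointwise bounds with an average bound that tolerates signed weights. The cancellation in Lemma 4.3 is in the spirit of disagreement percolation [13] and the Christoffel–Darboux identities for matchings [14].

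Decoding sparse codes at low noise is also a case of local supervision. Thresholds follow from cluster counting [15], and there are recent algorithms for minimum-weight decoding [16] and for posterior sampling in matchable codes [17]. These search over explicit errors using known parity checks, whereas Algorithm 1 sees only output marginals. For constant-depth circuits with an output of inverse-polynomial probability and arbitrary connectivity, Bravyi, Gosset and Liu [18] gave a sampler with running time $k^{O(\log k)}$. Corollary 3.5 is polynomial, and also covers circuits whose outputs all have exponentially small probability.

Several limitations remain. The polynomial exponents are large, and we make no claim of practicality. Accuracy holds on average over the distribution being reconstructed, not for every $y$. The dependency graph must be known and sparse, which excludes the two densely coupled tasks in the experiments of [1]. Finally, the best exponent of $\Delta$ in Definition 2.1 lies between $2$ and $4$, and we have not determined it.

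## A Proofs for Section 2

*Proof of Proposition 2.5.* (i) The distribution $\kappa_j$ is a mixture of the uniform distribution and the point mass at $\pi_j(f(z))$. The point mass has weight
$$s_j=\frac{1-e^{-\beta_j}}{1+(|\mathcal Y_j|-1)e^{-\beta_j}}\le1-e^{-\beta_j}.$$
If $\mu$ is the law of $\pi_j(f(z))$, then
$$\delta_j=2s_j\Big(1-\sum_a\mu(a)^2\Big)\le2s_j\big(1-(1-\mathrm{err}_j)^2\big)\le4s_j\,\mathrm{err}_j.$$

(ii) Take $\kappa_j$ to be the point mass at $y_j$, and let $b$ count the sites with $\mathrm{err}_j>\delta_\Delta/4$. By the calculation in (i), $P$ is $b$-weak. These $b$ sites contain at least $b/(\Delta+1)$ pairwise nonadjacent ones, whose values are mutually independent. Hence
$$1/\tau\le(1-\delta_\Delta/4)^{b/(\Delta+1)},$$
which gives $b\le4(\Delta+1)\delta_\Delta^{-1}\ln\tau$. $\square$

## B Proofs for Section 3

We use one elementary fact twice. For nonnegative vectors $a,a'$ with $a'\ne0$, the triangle inequality gives
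$$\mathrm{TV}\big(a/\|a\|,\ a'/\|a'\|\big)\le\|a-a'\|/\|a'\|.\tag{7}$$
If $a=0$, this holds with any distribution in place of $a/\|a\|$.

### B.1 Reconstruction

*Proof of Theorem 3.1.* We use the lemmas of Section 4, which are proved in Appendix C. The running time follows from Lemma 4.2.

Fix $j$, a prefix $y_{<j}$ of positive probability, and $y_j=a$. The vector $u'=\mathbf p(y)/P_{[j-1]}(y_{<j})$ is feasible in Algorithm 1, and $u'_{[j]}=P(a\mid y_{<j})$. The minimizer $u$ therefore has $\Phi_y(u)\le\Phi_y(u')$, and Lemma 4.3 gives
$$|u_{[j]}-P(a\mid y_{<j})|\le\Phi_y(u')^2.$$
After clipping,
$$|q_a-P(a\mid y_{<j})|\le\min\{1,\Phi_y(u')^2\}\le\Phi_y(u')=\frac{\Phi_y(\mathbf p(y))}{P_{[j-1]}(y_{<j})}.$$
Sum over $a$, apply (7), and average over the prefix. By Lemma 4.4, the $j$th term in (1) is at most $\varepsilon/k$. The first inequality in (1) follows by coupling $P$ and $Q$ one coordinate at a time.

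For the last claim, every connected set of size at most $\ell$ is the range of a walk of fewer than $2\ell$ steps. Hence $|\mathcal U|\le k\Delta^{O(\ell)}=\mathrm{poly}(\Gamma)$. By Cauchy–Schwarz, an empirical marginal from $n$ samples has expected error at most $\sqrt{K^\ell/n}$. The probability that some error exceeds $\zeta$ is thus at most $|\mathcal U|\zeta^{-1}\sqrt{K^\ell/n}$. This is at most $\varepsilon$ for $n=\mathrm{poly}(\Gamma)$. $\square$

### B.2 Consequences

*Proof of Corollary 3.2.* The excess loss is the average over $x$ and $U$ of
$$\mathrm{KL}\big(p^*_U(\cdot\mid x)\,\big\|\,p_U(\cdot\mid x)\big).$$
By Markov's and Pinsker's inequalities, outside a set of inputs of probability at most $\varepsilon$, all these pairs of marginals are within $\zeta$ in norm.

Fix such an input. Since $\zeta\le\delta_\Delta/4$, all but $b$ projections have $\mathrm{err}_j\le\delta_\Delta/4$ under $p$. Both distributions are therefore $b$-weak. The marginals of $p^*$ are valid input to Theorem 3.1 for either one, so the same $Q$ is within $\varepsilon$ of both. Their distance is at most $2\varepsilon$, and the remaining inputs contribute at most $\varepsilon$. $\square$

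*Proof of Corollary 3.3.* (i) Condition on the inputs. Apply Theorem 3.1 with accuracy $\varepsilon/(4n)$, so that each $Q_\theta(\cdot\mid x^{(i)})$ has expected total variation error at most $\varepsilon/(2n)$. For the prior $\Pi$, put
$$a_\theta=\Pi(\theta)\prod_iQ_\theta(y^{(i)}\mid x^{(i)}),\qquad a'_\theta=\Pi(\theta)\prod_ip_\theta(y^{(i)}\mid x^{(i)}).$$
The observed outputs have probability $\|a'\|$. By (7), the expected distance between the two posteriors is at most
$$\sum_\theta\Pi(\theta)\,\mathbb E\Big\|\bigotimes_iQ_\theta(\cdot\mid x^{(i)})-\bigotimes_ip_\theta(\cdot\mid x^{(i)})\Big\|\le2n\cdot\frac{\varepsilon}{2n}=\varepsilon.$$

(ii) Put $\sigma=\delta_{\Delta+1}/2$. Append a coordinate with $\kappa_{k+1}=\mathrm{Bernoulli}(\sigma\phi(z_i))$, whose coupling is at most $2\sigma$. Join it to the projections that read $z_i$. These form a clique, so the new graph has degree at most $\Delta+1$. We have
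$$P(y_{k+1}=1\mid y)=\sigma\,\mathbb E[\phi(z_i)\mid x,y].$$
Apply Theorem 3.1 with accuracy $\sigma\varepsilon/2$, divide the last conditional by $\sigma$, and clip to $[0,1]$. By (1), the mean error is at most $\varepsilon/2$ when the marginals are accurate. Inaccurate marginals contribute at most another $\varepsilon/2$. $\square$

*Proof of Corollary 3.4.* For each $U\in\mathcal U$ and each value $c$ of its contexts, use the empirical distribution of $y_U$ among the $n_c$ matching examples. Use any distribution if $n_c=0$. Given $n_c$, the expected error is at most $2\sqrt{K^\ell/(n_c+1)}$.

If $c$ has probability $\mu_c>0$ and there are $n$ examples, then $\mathbb E[1/(n_c+1)]\le1/(n\mu_c)$. By Jensen's inequality, the expected error at a fresh input is at most $2\sqrt{(KV)^\ell/n}$.

For $n=\mathrm{poly}(\Gamma)$, Markov's inequality and a union bound show that all marginals at that input are $\zeta$-accurate with probability at least $1-\varepsilon$. Theorem 3.1 then gives expected error at most $2\varepsilon$. Replace $\varepsilon$ by $\varepsilon/2$. $\square$

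*Proof of Corollary 3.5.* The distribution is $b$-weak with $b=O(\log k)$. A marginal on at most $\ell$ outputs depends on a subcircuit with at most $2^d\ell=O(\log(k/\varepsilon))$ qubits. Direct simulation computes it to accuracy $\zeta$ in polynomial time, so Theorem 3.1 applies. The final claim follows from the proof of Proposition 2.5(ii). $\square$

### B.3 Necessity of weak coupling

*Proof of Proposition 3.6.* Let $w=\lfloor\Delta/8\rfloor$. Take a cylindrical grid with $n\ge3$ columns and $h=\lceil\ln n\rceil$ rows. Each cell holds $w$ independent latent parts. Each part is active with probability $5/w$ and carries an independent uniform bit.

For every pair of parts in adjacent cells, create a projection. It outputs $\bot$ unless both parts are active, and otherwise outputs the XOR of their bits. Choose one boundary between columns as the seam. Each projection across the seam also includes a private latent bit in its XOR. These private bits all equal $0$ in the first model and all equal $1$ in the second.

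Each part is read at most $4w$ times, so the degree is at most $8w\le\Delta$. Each projection has $\mathrm{err}_j\le25/w^2$, so $\delta_j\le100/w^2$. Also $k=\Theta(w^2n\log n)$.

A set of fewer than $n$ projections contains none across some boundary between columns. If that boundary is the seam, the two marginals clearly agree. Otherwise, flip the bits in all columns on one arc between the seam and that boundary. This preserves the law of the parts and turns one marginal into the other.

Call a cell closed if it has no active part. Cells are closed independently, each with probability at most $e^{-5}$. By planar duality, either the open cells contain a cycle winding once around the cylinder, or a path of closed cells, with diagonal steps allowed, joins the bottom row to the top row. The latter has probability at most $n8^he^{-5h}\le1/n$.

In the former case, choose an active part in each cell of the cycle. The cycle crosses the seam an odd number of times, so its outputs have XOR $1$ in the second model. In the first model, every cycle of non-$\bot$ outputs has XOR $0$. The total variation distance is therefore at least $1-1/n$. $\square$

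## C Proofs for Section 4

*Proof of Lemma 4.1.* Start from $\prod_{v\in S}\kappa_v(y_v)$. At each candidate $v$, split $\kappa_v=\nu_v+(\kappa_v-\nu_v)$, associating the first term with erasing and the second with marking. This gives
$$\prod_{v\in S}\kappa_v=\sum_\gamma\ \prod_{v\in B}\nu_v\ \prod_{v\in T}(\kappa_v-\nu_v)\prod_{v\in C\setminus T}\kappa_v\prod_{v\in S\setminus R_\gamma}\kappa_v.$$
When the exploration ends, no edge joins $C$ to $S\setminus R_\gamma$. Taking expectations therefore proves (4), since (3) is the expansion of
$$w_\gamma=\prod_{v\in B}\nu_v\cdot\mathbb E\Big[\prod_{v\in T}(\kappa_v-\nu_v)\prod_{v\in C\setminus T}\kappa_v\Big].$$

Once a site is marked, all its neighbors in $S$ lie in $B\cup C$ and cannot become candidates. Thus $T$ is an independent set, and the $\kappa_v$ for $v\in T$ are mutually independent. We have $\mathbb E\|\kappa_v-\nu_v\|\le2\delta$ when $\delta_v\le\delta$, and the bound $2$ always holds. Hence
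$$\|w_\gamma\|\le\prod_{v\in T}\mathbb E\|\kappa_v-\nu_v\|\le(2\delta)^{|T|}\delta^{-b(T)}.\tag{8}$$

If $T=\emptyset$, then $\hat w_\gamma=w_\gamma=\nu_i$. If $1\le|T|\le M$, then (3) and (2) give
$$\|\hat w_\gamma-w_\gamma\|\le2^{|T|}\zeta\le\delta^{|T|}.$$
Together with (8) and $3\delta\le\rho^2$, this proves the first bound in (5).

Every candidate other than $i$ is within distance two of an earlier mark. At most $\Delta^2$ other sites lie within distance two of a given site. An outcome with $t\ge1$ marks thus involves at most $1+t\Delta^2$ decisions. The decision strings of outcomes are prefix-free, so padding them with erasures is injective. There are consequently at most $\binom{1+t\Delta^2}t\le N^t$ such outcomes. Since $2\delta N\le\frac12$,
$$\sum_\gamma\|w_\gamma-\hat w_\gamma\|\le\sum_{t=1}^M(2N)^t\zeta+H\sum_{t>M}(2\delta N)^t\le2(2N)^M\zeta+H2^{-M}\le\xi^2.\qquad\square$$

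*Proof of Lemma 4.2.* Consider a path from the root with $t$ marks in total. Each exploration starts at $j$ or at a site already removed from the other side. By induction, every removed site is $j$ or lies within distance two of a mark, and every mark is $j$ or lies within distance two of an earlier mark. At most $1+t\Delta^2$ sites are therefore involved.

Each site is a candidate at most once on each side, and $j$ occurs only on side $1$. The path thus contains at most $1+2t\Delta^2$ decisions, and their sequence determines the node.

Internal nodes have $t<m$, and all nodes have $t<m+M$. Counting binary strings gives the first two bounds. The strings of leaves are prefix-free, so the number of cut leaves with $t$ marks is at most
$$\binom{1+2t\Delta^2}{t}\le\big(e(2\Delta^2+1)\big)^t\le N^t.\qquad\square$$

*Proof of Lemma 4.3.* At each node $h$, define
$$D_h=W_1W_2\big(u_{S_1}u'_{S_2}-u_{S_2}u'_{S_1}\big).$$
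We must bound $|D_{\mathrm{root}}|$. At a merged leaf, $D_h=0$. At an internal node, substituting the definition of the residual for both $u$ and $u'$ gives
$$D_h-\sum_{h'\text{ child of }h}D_{h'}=\pm W_1W_2\big(r_h(u)\,u'_{S_{\bar s}}-u_{S_{\bar s}}\,r_h(u')\big).$$
Summing over the tree,
$$\begin{aligned}|D_{\mathrm{root}}|\le{}&\sum_{h\text{ internal}}|W_1W_2|\Big(|r_h(u)\,u'_{S_{\bar s}}|+|u_{S_{\bar s}}\,r_h(u')|\Big)\\&+\sum_{h\text{ cut}}|W_1W_2|\Big(|u_{S_1}u'_{S_2}|+|u_{S_2}u'_{S_1}|\Big).\end{aligned}$$
Each internal node or cut leaf contributes two terms to (6), with reciprocal scale factors. Each product above is one of these terms evaluated at $u$, times the other evaluated at $u'$. These are distinct terms in the expansion of $\Phi_y(u)\Phi_y(u')$, all of whose terms are nonnegative. $\square$

*Proof of Lemma 4.4.* Fix a node and a side $s$. The sets $R_\gamma$ removed on that side, together with $S_s$, partition $[j]$ if $s=1$ and $[j-1]$ if $s=2$. Each factor $\hat w_\gamma$ depends only on its own block. For any function $g$ of $y_{S_s}$, the sum over $y$ therefore factorizes, and (5) gives
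$$\sum_{y_1,\dots,y_j}|W_s\,g|\le KH\rho^{2t_s}\|g\|.\tag{9}$$
Here $K$ accounts for the unused coordinate $y_j$ on side $2$. The factor $H=\delta^{-b}$ suffices because each site is marked at most once on a given side.

At an internal node, (4) gives
$$r_h(\mathbf p(y))=\sum_\gamma(w_\gamma-\hat w_\gamma)P_{S_s\setminus R_\gamma}.$$
This is a function of $y_{S_s}$, with norm at most $\xi^2$ by (5). Apply (9) to this function on side $s$, and to $P_{S_{\bar s}}$ on side $\bar s$. The node contributes at most $2KH\xi$ to the sum of (6) over $y$.

At a cut leaf with $t=t_1+t_2$, (9) bounds each of its two terms by $KH\rho^t$. By Lemma 4.2 and $N\rho=\frac12$,
$$\sum_{y_1,\dots,y_j}\Phi_y(\mathbf p(y))\le2KH\Big(J\xi+\sum_{t\ge m}2^{-t}\Big)\le\frac\varepsilon{2k}+\frac\varepsilon{2k}=\frac\varepsilon k.\qquad\square$$
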